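# A Short Exchange Proof of the Size Bound in Dispersion-Corrected Subgroup Discovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** The linear time optimistic estimator of Boley, Goldsmith, Ghiringhelli, and Vreeken rests on one theorem about windows of consecutive values in a sorted list. For each median position, take the smallest window of maximal dispersion-corrected coverage; then the windows for neighboring positions differ in size by at most three. The published proof uses two technical lemmas with six parity cases between them. We replace it by a single exchange argument, which shows that no such window extends beyond another at both ends. For positions at distance $t\geq 1$, this gives the bound $2t+1$, and this bound is attained. We also show that ties have to be broken by dispersion-corrected coverage, as the original proof implicitly does. The linear time algorithm follows for sorted input and for objective functions that are constant-time computable from the median and the dispersion-corrected coverage and are non-decreasing in the latter.

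## 1 Introduction

Subgroup discovery searches a population for describable parts in which a target variable behaves unusually (Klösgen, 1996; Wrobel, 1997). Exact methods typically use branch-and-bound search, which needs an upper bound on the objective function $f$ over all subsets of a candidate group $Q$. The least such bound is the *tight optimistic estimator* $\hat f(Q)$ (Grosskreutz et al., 2008; Lemmerich et al., 2016). Since it is evaluated at every search node, it has to be cheap to compute.

Boley et al. (2017) gave a linear time algorithm for it, for sorted target values and objectives of the form

$$f(R)=g(\mathtt{dcc}(R),\mathtt{med}(R)). \tag{1}$$

Here $\mathtt{med}$ is the median, $g$ is non-decreasing in its first argument, and $\mathtt{dcc}$ is the *dispersion-corrected coverage*, which rewards size and penalizes absolute deviations from the median. Their algorithm finds, for each median position $z$, the smallest $\mathtt{dcc}$-optimal window of consecutive target values. Their main result (Thm. 3 of that paper) says that the size of this window changes by at most 3 from one position to the next, so only seven sizes have to be tried per position.

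Although this statement is simple, the only proof we know of (Boley et al., 2017, Appendix A) is laborious. One lemma shows that the gains from growing a window decrease along the odd sizes and along the even sizes. A second lemma gives two inequalities between the gains at neighboring positions. Each of these three inequalities is checked for both parities, and two further arguments then yield the upper and the lower bound.

In this paper (Sec. 3.2), we therefore follow the *endpoints* of the optimal windows instead of their sizes. If one optimal window extended beyond another at both ends, it would contain a profitable pair of end values, while the inner window would have rejected a pair that is at least as profitable. So the two endpoints never move in opposite directions, and the size changes by no more than their sum does. That sum is determined, up to 1, by the median position. The argument needs no concavity and no parity cases, and it gives both bounds at once.

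Its ingredients have precedents. Pairing the smallest with the largest value is a folklore device for absolute deviations (see Hanley et al., 2001, for an elementary discussion of the median as their minimizer). The original proof also compares gains from adding two values at a time, and it contains an equivalent of our Eq. (5). Proving monotonicity of optimizers by exchange is familiar from matrix searching (Aggarwal et al., 1987) and one-dimensional clustering (Grønlund et al., 2017). Our contribution is to observe that optimal windows cannot be strictly nested and that this alone implies the theorem. None of the cited results is assumed below. After deriving the algorithm (Sec. 3.3), we show that the bound is sharp and explain the tie-breaking convention it requires (Sec. 4).

## 2 Dispersion-Corrected Subgroup Discovery

We recall only the definitions needed for the estimator, following Boley et al. (2017). We write $[m]=\{1,\dots,m\}$ and $(x)_+=\max\{x,0\}$. Appendix B lists the notation.

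### 2.1 Objective functions and optimistic estimators

Let $P$ be a finite **global population** with a real **target variable** $y$. Subpopulations are identified with their multisets of target values. For non-empty $R\subseteq P$, the **median** $\mathtt{med}(R)$ is the $\lceil |R|/2\rceil$-th smallest value, and the **sum of absolute deviations** is

$$\mathtt{smd}(R)=\sum_{v\in R}|v-\mathtt{med}(R)|.$$

The **dispersion-corrected coverage** is

$$\mathtt{dcc}(R)=\left(\frac{|R|}{|P|}-\frac{\mathtt{smd}(R)}{\mathtt{smd}(P)}\right)_+ .$$

For this to be defined, we assume throughout that $y$ is not constant on $P$. With $\lambda=\mathtt{smd}(P)/|P|>0$ and the **score**

$$h(R)=\lambda|R|-\mathtt{smd}(R),$$

we have $\mathtt{dcc}(R)=(h(R))_+/\mathtt{smd}(P)$. For an objective $f$ as in Eq. (1), the **tight optimistic estimator** is

$$\hat f(Q)=\max\{f(R): \emptyset\neq R\subseteq Q\}.$$

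### 2.2 Windows and the median sequence

Fix a non-empty $Q\subseteq P$ with values $y_1\le\dots\le y_m$, where repetitions are allowed. For $1\le a\le b\le m$, the **window** $[a,b]$ consists of the entries $y_a,\dots,y_b$. Its median is $y_z$ for the **median index** $z=\lfloor (a+b)/2\rfloor$. In other words,

$$[a,b]\text{ has median index } z\iff a+b\in\{2z,2z+1\}. \tag{2}$$

There is exactly one such window of each size $k$ from $1$ to $m_z=\min\{2z,2(m-z)+1\}$, namely

$$Q_z^k=\big[\,z-\lfloor (k-1)/2\rfloor,\; z+\lceil (k-1)/2\rceil\,\big].$$

**Definition 1.** The **optimal size** $k_z^*$ is the smallest $k\in[m_z]$ that maximizes $\mathtt{dcc}(Q_z^k)$. The windows $Q_z=Q_z^{k_z^*}$ for $z\in[m]$ form the **median sequence**.

Since $h(Q_z^1)=\lambda>0$, the maximum is positive, so $k_z^*$ is also the smallest maximizer of $h(Q_z^k)$.

All windows $Q_z^k$ have the same median. Hence $Q_z$ is $f$-optimal among them for *every* $f$ as in Eq. (1). If $g$ is strictly increasing in its first argument, $Q_z$ is the smallest $f$-optimal window. Otherwise, Def. 1 breaks ties in $f$ first by $\mathtt{dcc}$ and then by size. This is the meaning of $k_z^*$ in the proof of Boley et al. Their main text instead defines $k_z^*$ as the smallest $f$-maximizer, and under that literal reading the theorem is false (Sec. 4.2).

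## 3 Tight Optimistic Estimators by Exchange

We proceed in three steps. We first recall why the median sequence determines the estimator, then prove the size bound, and finally derive the algorithm. The proof of the size bound is independent of the other two steps.

### 3.1 From subsets to windows

The following reduction is due to Boley et al. (2017, Prop. 2). We include a direct proof for objectives of our form.

**Proposition 1.** *For every $f$ as in Eq. (1), we have $\hat f(Q)=\max\{f(Q_z):z\in[m]\}$.*

*Proof.* Let a non-empty $R\subseteq Q$ have indices $i_1<\dots<i_k$, and put $r=\lceil k/2\rceil$ and $z=i_r$. Replace each $i_j$ by $z+j-r$, which lies weakly between $z$ and $i_j$. This turns $R$ into $Q_z^k$. It preserves the size and the median $y_z$, and it increases no deviation from $y_z$. Therefore $f(R)\le f(Q_z^k)\le f(Q_z)$. Conversely, each $Q_z$ is a non-empty subset of $Q$. $\square$

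### 3.2 Bounding the size—optimal windows are not strictly nested

We can now state the main result. Its case $z'=z+1$ is the theorem of Boley et al.

**Theorem 2.** *The optimal sizes of Def. 1 satisfy, for all $z,z'\in[m]$,*

$$|k_{z'}^*-k_z^*|\le 2|z'-z|+1. \tag{3}$$

*In particular, for all $z\in[m-1]$,*

$$k_z^*\in\{\max(1,k_{z+1}^*-3),\dots,\min(m_z,k_{z+1}^*+3)\}. \tag{4}$$

*Proof.* Consider any window $[a,b]$ with at least three entries. By Eq. (2), removing both end values preserves its median. The median lies between $y_a$ and $y_b$, so their deviations from it add up to $y_b-y_a$. Thus

$$h([a,b])-h([a+1,b-1])=2\lambda-(y_b-y_a). \tag{5}$$

Now write $Q_z=[a,b]$ and $Q_{z'}=[c,d]$, and suppose that $a<c\le d<b$. Then $[a+1,b-1]$ and $[c-1,d+1]$ are windows, with median indices $z$ and $z'$, respectively. Applying Eq. (5) twice gives

$$
\begin{aligned}
0&<h([a,b])-h([a+1,b-1]) &&\text{($Q_z$ is the smallest maximizer)}\\
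&=2\lambda-(y_b-y_a)\\
&\le 2\lambda-(y_{d+1}-y_{c-1}) &&\text{($y_a\le y_{c-1}$ and $y_{d+1}\le y_b$)}\\
&=h([c-1,d+1])-h([c,d])\le 0 &&\text{($Q_{z'}$ is a maximizer),}
\end{aligned}
$$

a contradiction. By symmetry, $c<a\le b<d$ is impossible as well. Hence $(c-a)(d-b)\ge 0$, and so

$$|k_{z'}^*-k_z^*|=|(d-b)-(c-a)|\le|(d-b)+(c-a)|=|(c+d)-(a+b)|.$$

By Eq. (2), the last expression is at most $2|z'-z|+1$. Eq. (4) follows because $k_z^*\in[m_z]$. $\square$

The proof never uses the particular value of $\lambda$. It therefore also covers the extension mentioned by Boley et al., in which $\mathtt{dcc}$ is replaced by $\alpha|R|-\beta\,\mathtt{smd}(R)$ with arbitrary $\alpha,\beta>0$.

### 3.3 Recovering the linear time algorithm

To turn Thm. 2 into an algorithm, we need to score a window in constant time. Prefix sums are the standard tool for this (see, e.g., Grønlund et al., 2017). The following formula is verified in Appendix A.

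**Proposition 3.** *Let $S_0=0$ and $S_i=y_1+\dots+y_i$. A window $[a,b]$ with median index $z$ satisfies*

$$\mathtt{smd}([a,b])=S_b+S_{a-1}-2S_z+(2z+1-a-b)\,y_z.$$

This leads to Alg. 1. It is the algorithm of Boley et al., except that it uses prefix sums and compares candidate sizes by $h$.

> **Algorithm 1:** Tight optimistic estimator for sorted values $y_1\le\dots\le y_m$.
>
> 1. Compute $S_0,\dots,S_m$ and set $k_m=1$.
> 2. For $z=m-1,\dots,1$, let $k_z$ be the smallest maximizer of $h(Q_z^k)$ subject to $\max(1,k_{z+1}-3)\le k\le\min(m_z,k_{z+1}+3)$.
> 3. Return $\max_{z\in[m]} g\big(h(Q_z^{k_z})/\mathtt{smd}(P),\,y_z\big)$.

**Corollary 4.** *Let $f$ be as in Eq. (1). Suppose that the values of $Q$ are sorted, that $|P|$ and $\mathtt{smd}(P)$ are given, and that arithmetic operations, comparisons, and evaluations of $g$ take constant time. Then Alg. 1 computes $\hat f(Q)$ in time $\mathcal O(m)$.*

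*Proof.* Since $m_m=1$, we have $k_m=k_m^*$. If $k_{z+1}=k_{z+1}^*$, then the range searched in step 2 contains $k_z^*$ by Thm. 2, so $k_z=k_z^*$. By induction, this holds for all $z$. As $h(Q_z)>0$, step 3 returns $\max_z f(Q_z)$, which equals $\hat f(Q)$ by Prop. 1. Each index requires one evaluation of $g$ and at most seven scores, each of which takes constant time by Prop. 3. $\square$

## 4 The Size Bound in Examples

Two examples show that neither the constant nor the tie-breaking convention in Thm. 2 is an artifact of the proof.

### 4.1 Sharpness of the bound

For $t\ge1$, let $P=Q$ consist of one $0$, then $2t+1$ copies of $4$, and finally the value $3(2t+3)$. The median is $4$ and $\mathtt{smd}(P)=3(2t+3)$, so $\lambda=3$.

At median index $1$, the two available windows have scores $3$ and $2$, so $k_1^*=1$. At median index $t+1$, the available sizes are $1,\dots,2t+2$. The score is $3k$ for $k\le2t$ and $3k-4$ for the two remaining sizes, so $k_{t+1}^*=2t+2$. Thus Eq. (3) is attained at every positive distance. In particular, the constant $3$ in Eq. (4) cannot be lowered.

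### 4.2 The role of tie-breaking

Let $P=Q=\{-11,0,0,0,1,1,1\}$, so that $\lambda=2$, and consider

$$f(R)=\mathtt{dcc}(R)\,(\mathtt{med}(R))_+ .$$

On this population, $f$ is exactly the dispersion-corrected objective used in the experiments of Boley et al.

At $z=4$, the function $f$ vanishes on all windows, so the smallest $f$-maximizing size is $1$. At $z=5$, the scores for $k=1,\dots,5$ are $2,4,5,7,8$, so the only $f$-maximizing size is $5$. These sizes differ by $4$. Hence the bound can fail for smallest $f$-maximizers when $g$ is merely non-decreasing.

In contrast, the scores at $z=4$ are $2,3,5,6,8,9,0$. Def. 1 therefore selects $k_4^*=6$ and $k_5^*=5$, which are also $f$-optimal and obey the bound. By Prop. 1, this convention does not restrict the class of objectives for which the estimator can be computed.

## 5 Conclusion

We derived the size bound of Boley et al. from two facts: 1) no window of the median sequence extends beyond another at both ends, and 2) the median index determines the sum of a window's endpoints up to 1. Together they give a sharp bound at every positive distance (Thm. 2) and, for sorted input, the linear time estimator (Cor. 4).

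*The main limitation of the argument* is that it is specific to absolute deviations. In Eq. (5), the median cancels from the cost of a pair of end values, which lets us compare windows with different medians. For squared deviations, this cancellation does not occur.

*A natural question for further work* is therefore which other dispersion measures exclude strictly nested optimal windows. The last step of the proof uses only this property and Eq. (2), so any such measure obeys the same size bound.

## References

Aggarwal A, Klawe MM, Moran S, Shor P, Wilber R (1987) Geometric applications of a matrix-searching algorithm. Algorithmica 2:195–208

Boley M, Goldsmith BR, Ghiringhelli LM, Vreeken J (2017) Identifying consistent statements about numerical data with dispersion-corrected subgroup discovery. Data Mining and Knowledge Discovery 31(5):1391–1418. Statement numbers refer to arXiv:1701.07696

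Grønlund A, Larsen KG, Mathiasen A, Nielsen JS, Schneider S, Song M (2017) Fast exact k-means, k-medians and Bregman divergence clustering in 1D. arXiv:1701.07204

Grosskreutz H, Rüping S, Wrobel S (2008) Tight optimistic estimates for fast subgroup discovery. In: Proc. ECML PKDD, Springer, pp 440–456

Hanley JA, Joseph L, Platt RW, Chung MK, Bélisle P (2001) Visualizing the median as the minimum-deviation location. The American Statistician 55(2):150–152

Klösgen W (1996) Explora: A multipattern and multistrategy discovery assistant. In: Advances in Knowledge Discovery and Data Mining, AAAI, pp 249–271

Lemmerich F, Atzmueller M, Puppe F (2016) Fast exhaustive subgroup discovery with numerical target concepts. Data Mining and Knowledge Discovery 30(3):711–762

Wrobel S (1997) An algorithm for multi-relational discovery of subgroups. In: Proc. PKDD, Springer, pp 78–87

## A Additional Proofs

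*Proof of Prop. 3.* Splitting the deviations at the median index gives

$$
\begin{aligned}
\mathtt{smd}([a,b])&=\sum_{i=a}^{z}(y_z-y_i)+\sum_{i=z+1}^{b}(y_i-y_z)\\
&=(z-a+1)y_z-(S_z-S_{a-1})+(S_b-S_z)-(b-z)y_z\\
&=S_b+S_{a-1}-2S_z+(2z+1-a-b)\,y_z. \qquad\square
\end{aligned}
$$

## B Summary of Notation

| Symbol | Meaning | Defined in |
|---|---|---|
| $P$, $y$ | global population and target variable | 2.1 |
| $\mathtt{med}$, $\mathtt{smd}$ | lower median and sum of absolute deviations from it | 2.1 |
| $\mathtt{dcc}$ | dispersion-corrected coverage | 2.1 |
| $\lambda$ | $\mathtt{smd}(P)/\lvert P\rvert$ | 2.1 |
| $h(R)$ | score $\lambda\lvert R\rvert-\mathtt{smd}(R)$ | 2.1 |
| $f$, $\hat f$ | objective and its tight optimistic estimator | 1, 2.1 |
| $y_1,\dots,y_m$ | sorted values of the subpopulation $Q$ | 2.2 |
| $[a,b]$ | window with entries $y_a,\dots,y_b$ | 2.2 |
| $Q_z^k$ | window of size $k$ with median index $z$ | 2.2 |
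| $m_z$, $k_z^*$ | largest size and optimal size at median index $z$ | 2.2 |
| $Q_z$ | window of optimal size at median index $z$ | 2.2 |
| $S_i$ | prefix sum $y_1+\dots+y_i$ | 3.3 |
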